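# Optimal Lagrangians for noisy associative memories at exponential load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-layer associative memories of Krotov and Hopfield, the class $\mathcal H$, use the stored patterns as weights and are specified by one convex Lagrangian per layer. Ota and Taki proposed treating these Lagrangians as design variables. We determine how much this can gain at load $P=e^{\alpha N}$. We consider i.i.d. pattern components whose moment generating function has an open domain, and cues that corrupt the components independently. The optimal exponent is $\alpha^*=\mathbb E\Lambda^*(\hat X_1)$, where $\Lambda^*$ is the Cramér transform of a component and $\hat X$ is the conditional mean of the pattern given the cue. Every smaller exponent is reached, starting from $\hat X$, by a softmax hidden layer with a truncation of $\Lambda^*$ as the visible Lagrangian. At any larger exponent no pair of Lagrangians improves on the cue. This converse assumes noisy visible neurons, and that the inverse noise amplitude, running time, hidden inputs, total hidden activity and lateral gain stay below $e^{cN}$ for a small $c>0$. For permutation-symmetric hidden Lagrangians, a corresponding bound on fixed points needs neither noise nor size restrictions. Within these limits the Gaussian ceiling $\alpha=1/2$ cannot be raised. For exponentially distributed components, by contrast, changing the visible Lagrangian raises the exponent from $0$ to $0.577\ldots$

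## I. Introduction

An associative memory stores a list of patterns and, given a corrupted copy of one of them, returns the original. In Hopfield's network the patterns are attractors of a system of $N$ neurons [1]. The number $P$ of patterns grows polynomially in $N$ for higher-order interactions [2] and exponentially for exponential ones [3], whose continuous version is softmax attention [4].

At load $P=e^{\alpha N}$ the softmax network is well understood. Lucibello and Mézard found that a typical Gaussian pattern is retrievable only for $\alpha<1/2$, however sharp the softmax [5]. They also obtained a lower bound on the basins of attraction, which they conjectured to be tight. Finite-temperature analyses followed [6,7].

Ota and Taki [7] studied this network, Model B, as one member of the two-layer architecture of Krotov and Hopfield [8], which they call the class $\mathcal H$. They attribute the storage scale to the hidden Lagrangian and stability to the visible one, and suggest designing both. Many particular alternatives to the softmax network have been examined [9,10]. To our knowledge, the optimum over the Lagrangians has not been found, and it has not been decided whether some choice exceeds the Gaussian ceiling.

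We answer both questions for the i.i.d. ensembles and componentwise cues of Sec. II. Sec. III constructs a network that retrieves at every $\alpha<\alpha^*=\mathbb E\Lambda^*(\hat X_1)$. Sec. IV proves the converse for noisy networks whose parameters are not exponentially large: above $\alpha^*$, the visible trajectory has almost the same law whether or not the cued pattern was stored. The hidden Lagrangian need not be separable or symmetric, and the hidden layer need not be adiabatic. Sec. V evaluates the optimum for several ensembles.

Some ingredients are known. A point inside the convex hull of its competitors cannot win a softmax [11], and convex position is used in the retrieval theorem of [10]. The mean of the Cramér transform is the threshold for a random polytope to contain a typical point. This goes back to Dyer, Füredi and McDiarmid [12] and was extended in [13,14], with the Gaussian case in [15]. Our bound on fixed points is a short deduction from this geometry, and Lemma 4 adapts the tilting method of those papers to cues. Pairing an exponential family with its convex conjugate is standard [16], and our lower bound has the form of a mismatched-decoding rate [17].

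The main new step is the bound on the dynamics. The convex hull does not give it, because a network might identify a pattern over many queries without ever letting it win one. We exclude this by a cavity argument that charges each pattern for the activity of its hidden neuron, in the spirit of the hybrid method of query complexity [18].

## II. Preliminaries

### A. The class $\mathcal H$ with visible noise

The patterns are the rows $\xi_\mu$ of a $P\times N$ matrix $\xi$. The Lagrangians $L_v:\mathbb R^N\to\mathbb R$ and $L_h:\mathbb R^P\to\mathbb R$ are convex and do not depend on $\xi$. We take $L_h$ differentiable, with activation $f=\nabla L_h$. The visible activation $g$ is any measurable choice of subgradient of $L_v$. After the coupling constants are absorbed into the Lagrangians, the dynamics is

$$dv=[\xi^\top f(h)-v]\,dt+\sigma\,dB,\qquad \tau\dot h=\xi g(v)-h,\qquad h_0=\xi g(v_0).\tag{1}$$

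Here $B$ is a standard Brownian motion and $\tau\ge0$. Solving the second equation gives $h_t=\xi u_t$, where the *query* $u_t$ is a weighted average of the past values of $g(v)$. In the adiabatic case $\tau=0$ we have $u_t=g(v_t)$.

Model B has $L_v=|v|^2/2$ and $L_h=\lambda^{-1}\log\sum_\mu e^{\lambda h_\mu}$. At $\tau=0$, Eq. (1) is then the Langevin dynamics of its effective energy at temperature $\sigma^2/2$.

### B. Patterns and cues

Unless stated otherwise, $P=\lfloor e^{\alpha N}\rfloor$ with $\alpha>0$ fixed, and the entries of $\xi$ are i.i.d. with a nondegenerate law $\pi$. We write $\Pi=\pi^{\otimes N}$ and

$$\Lambda(\theta)=\log\int e^{\theta x}\,\pi(dx),\qquad \Lambda^*(x)=\sup_\theta\,[\theta x-\Lambda(\theta)].$$

We assume that $\{\Lambda<\infty\}$ is open. This covers bounded, Gaussian, exponential and Poisson components. Let $\mathcal I$ be the interior of the convex hull of the support of $\pi$. Then $\Lambda'$ is a diffeomorphism onto $\mathcal I$. For each $m\in\mathcal I$, the exponential tilt $Q_m$ of $\pi$ with mean $m$ satisfies $\mathrm{KL}(Q_m\|\pi)=\Lambda^*(m)$ [19].

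The target is $X=\xi_J$, with $J$ uniform on $\{1,\dots,P\}$. The cue $Y$ is obtained by passing the components of $X$ independently through a fixed channel, such as additive noise or random masking. The initial state $v_0$ is a function of $Y$. We set

$$\hat X_i=\mathbb E[X_i\mid Y_i],\qquad \mathrm{mmse}=\mathbb E(X_1-\hat X_1)^2,$$

and define the two exponents

$$\alpha^*=\mathbb E\,\Lambda^*(\hat X_1),\qquad \alpha_0=\mathbb E\,\Lambda^*(X_1).\tag{2}$$

Thus $\alpha_0$ is the value for the exact cue $Y=X$, and $\alpha^*\le\alpha_0$ by Jensen's inequality. "With high probability" means with probability tending to one as $N\to\infty$.

## III. The Cramér network

For a compact interval $\Theta\subset\{\Lambda<\infty\}$ containing $0$, put

$$G(x)=\max_{\theta\in\Theta}[\theta x-\Lambda(\theta)],\qquad L_v(v)=\sum_iG(v_i),\qquad L_h(h)=\log\sum_\mu e^{h_\mu}.\tag{3}$$

The function $G$ is $\Lambda^*$ continued linearly outside $\Lambda'(\Theta)$. We call (3) the *Cramér network*.

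**Theorem 1.** *Let $\alpha<\alpha^*$. There are an interval $\Theta$ and constants $\sigma_0,c>0$ with the following property. For any $\tau\ge0$ and $0\le\sigma\le\sigma_0$, the Cramér network started at $v_0=\hat X$ satisfies, with high probability,*

$$|v_t-X|\le e^{-t}|\hat X-X|+6\sigma\sqrt N+e^{-cN}\qquad\text{for all }t\le e^{cN}.$$

*If $\alpha<\alpha_0$, then for a suitable $\Theta$ and $c>0$, with high probability, the update $v\mapsto\xi^\top f(\xi g(v))$ has an attracting fixed point within $e^{-cN}$ of $X$, at which $f_J\ge1-e^{-cN}$.*

**Mechanism.** For a query $u$, the expected weight of all competitors relative to the target is at most $Pe^{-M(u)}$, where

$$M(u)=X\cdot u-\sum_i\Lambda(u_i).\tag{4}$$

The visible activation in (3) maximizes this margin with the current state in place of $X$. Convexity then ensures that the margin can only grow as the state moves from $\hat X$ to $X$. The proof is in Appendix A.

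## IV. Upper bounds for general Lagrangians

### A. Noisy dynamics

**Admissible networks.** We say that $L_h$ has *lateral gain* at most $K$ if, whenever $h$ and $h'$ differ only in coordinate $\mu$,

$$\Big(\sum_{\nu\ne\mu}|f_\nu(h)-f_\nu(h')|\Big)^2\le K\,[f_\mu(h)-f_\mu(h')]\,(h_\mu-h'_\mu).\tag{5}$$

Every separable Lagrangian has lateral gain zero. If $\|f(h)-f(h')\|_1\le K\|h-h'\|_\infty$ for all $h,h'$, then (5) follows from the co-coercivity inequality [20]

$$\|f(h)-f(h')\|_1^2\le K\,[f(h)-f(h')]\cdot(h-h').$$

In particular, the softmax of sharpness $\lambda$ has lateral gain at most $\lambda$.

A run on $[0,T]$ is *$K$-bounded* if $\|h_t\|_\infty\le K$ and $\|f(h_t)\|_1\le K$ throughout. With high probability, the runs of Theorem 1 are bounded by a polynomial in $N$.

It is convenient to enforce these bounds. Let $\chi$ clip each coordinate to $[-K,K]$. Let $R$ be the radial projection onto the $\ell_1$ ball of radius $K$, and let $\bar z$ be the radial projection of $z$ onto the Euclidean ball of radius $K$. The *saturated dynamics* replaces $\xi^\top f(h_t)$ in (1) by $b_\xi(u_t)$, where

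$$b_\xi(u)=\sum_\nu\bar\xi_\nu\,\big[R\big(f(\chi(\xi u))\big)\big]_\nu.\tag{6}$$

If all $|\xi_\nu|\le K$, the two dynamics agree for as long as the run is $K$-bounded.

We compare the *stored* experiment of Sec. II with the *unstored* experiment. In the latter, $(X,Y)$ has the same law but all $P$ patterns are independent of it.

**Theorem 2.** *Let $\alpha>\alpha^*$. There is $c>0$, depending only on $\alpha$ and the law of $(X_1,Y_1)$, such that the following holds with $K=e^{cN}$. Both limits are uniform over all Lagrangians with lateral gain at most $K$, all $\tau\ge0$, $\sigma\ge1/K$ and $T\le K$, and all initial states $v_0(Y)$.*

*(i) For the saturated dynamics, the total variation distance between the laws of $(X,Y,v_{[0,T]})$ in the stored and unstored experiments tends to zero.*

*(ii) For the dynamics (1), every $\epsilon>0$ and every estimator $\Psi=\Psi(Y,v_{[0,T]})$,*

$$\Pr\big(\text{the run is }K\text{-bounded and }|\Psi-X|^2\le(\mathrm{mmse}-\epsilon)N\big)\to0.$$

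The error $\mathrm{mmse}$ is already achieved by $\hat X$, which makes no use of the memory. Theorems 1 and 2 therefore describe an all-or-nothing transition at $\alpha^*$. Part (i) also applies to the exact cue: above $\alpha_0$, the visible trajectory does not even reveal whether the initial pattern is familiar.

**Half-spaces.** The proof rests on a finite-$N$ inequality that holds for any pattern law $\Pi$ on $\mathbb R^N$ and any cue. Call $x$ *$q$-exposed along $u$* if

$$\Pi\{z:\ u\cdot z\ge u\cdot x\}<q.$$

**Proposition 3.** *Let $K\ge2$, $\sigma\ge1/K$, $T\le K$ and $0<q\le1$, and let the lateral gain be at most $K$. Suppose that $\mathcal T$ is an event determined by $(X,Y)$ such that, for almost every $y$ and every $u$,*

$$\Pr(\mathcal T,\ X\text{ is }q\text{-exposed along }u\mid Y=y)\le\delta.\tag{7}$$

*Then the distance in Theorem 2(i) is at most*

$$\Pr(\mathcal T^c)+50K^6\Big(\frac1{Pq}+\delta\Big)^{1/2}.$$

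The idea is as follows. An activation is monotone in its own input. Whenever the target would be active, so would every pattern in a half-space of measure at least $q$. The total activity is limited, so the target's share is at most of order $1/(Pq)$. The queries depend on the patterns, and the cavity argument of Appendix B deals with this dependence.

**Lemma 4.** *For the ensembles and cues of Sec. II and every $\epsilon>0$, there are $c_1>0$ and events $\mathcal T$ of probability tending to one such that, for large $N$, (7) holds with $q=e^{-(\alpha^*+\epsilon)N}$ and $\delta=e^{-c_1N}$.*

### B. Fixed points

In [7], retrieval means that the hidden activity concentrates on one neuron. For this criterion and a symmetric hidden layer, the restrictions of Theorem 2 can be dropped.

**Theorem 5.** *Let $\alpha>\alpha_0$. There is $c>0$ such that, with high probability,*

$$|f_J(\xi u)|\le e^{-cN}\,\|f(\xi u)\|_1$$

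*simultaneously for all $u\in\mathbb R^N$ and all differentiable, convex, permutation-symmetric $L_h$.*

Every fixed point has $h=\xi g(v)$. Hence no visible Lagrangian produces a fixed point whose activity concentrates on the target. Together with Theorem 1, this identifies $\alpha_0$ as the optimal zero-temperature capacity for symmetric hidden layers.

## V. The optimum for particular ensembles

The short proofs needed in this section are in Appendix C.

**Gaussian patterns.** Here $\Lambda^*(x)=x^2/2$, so

$$\alpha^*=\tfrac12(1-\mathrm{mmse})\le\tfrac12.$$

One may take $\Theta=\mathbb R$, and the Cramér network is then Model B at $\lambda=1$. That model is therefore optimal among admissible networks for every componentwise cue.

For $Y=\rho X+\sqrt{1-\rho^2}\,Z$ with $Z$ standard Gaussian, the threshold is $\rho^2/2$. This is the one-step basin that [5] obtains for a sharp softmax and conjectures to be tight for noiseless descent. Theorem 2 proves tightness for the noisy flow, and for all admissible Lagrangians at once.

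**Comparison with the information limit.** Since $\Lambda^*(m)$ is the least relative entropy of a law with mean $m$, we always have $\alpha^*\le I(X_1;Y_1)$. Equality holds for two-valued components, whatever the cue. It fails for Gaussian ones. If a fraction $p$ of the components is revealed exactly, the mutual information is infinite, but $\alpha^*=p/2$.

**Other ensembles.** The table gives the optimum for the exact cue. Its last column is the random-energy-model estimate for Model B in the manner of [5], namely $\sup_{\lambda\ge0}\mathbb E[\lambda X_1^2-\Lambda(\lambda X_1)]$, and is shown for comparison.

| Components | Activation $(\Lambda^*)'(x)$ | $\alpha_0$ | Model B |
|---|---|---|---|
| Gaussian | $x$ | $1/2$ | $1/2$ |
| $\pm1$ | $\operatorname{artanh}x$ | $\log2$ | $\log2$ |
| Uniform on $[-1,1]$ | inverse of $\coth\theta-1/\theta$ | $0.761$ | $0.634$ |
| Exponential | $1-1/x$ | $0.577$ (Euler's constant) | $0$ |

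We prove the zero in the last row directly. For exponential components and any $\alpha,C>0$, with high probability Model B has no fixed point with $f_J>1/2$ and $|v|\le C\sqrt N$, at any $\lambda>0$. The Cramér network has the same kind of hidden layer and retrieves up to $\alpha=0.577\ldots$ The visible Lagrangian can thus decide whether storage is exponential at all, which qualifies the division of roles proposed in [7].

**A bound for all ensembles.** Over the laws $\pi$ of Sec. II,

$$\sup_\pi\alpha_0=1+\log2.\tag{8}$$

So $2e$ is the best possible base of the capacity for admissible networks with such patterns, even though a real component can carry unlimited information.

**Normalized patterns.** Normalizing the patterns removes the ceiling for exact cues [5], but not for pattern completion. Let the patterns be uniform on the sphere of radius $\sqrt N$, and let the cue reveal the first $\lfloor pN\rfloor$ components, with $0<p<1$. Then the conclusion of Theorem 2(i) holds for every $\alpha>-\frac12\log(1-p)$, although a single revealed component determines the target.

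## VI. Discussion

At exponential load, the design problem for admissible networks has an explicit solution. The hidden layer can be a softmax of unit sharpness, and the visible Lagrangian should be the rate function of the pattern ensemble. The remaining obstruction is that each hidden neuron responds monotonically to one linear function of its pattern. The proof of Proposition 3 uses only that $u_t$ is determined by the cue and the visible past. It therefore also covers time-dependent query schedules and bounded external inputs computed from the same data.

Our results have two limitations. First, Theorem 2 needs some noise and excludes exponentially large parameters, while Theorem 5 concerns only concentrated activity in symmetric layers. We do not know whether a noiseless network can converge to the target above $\alpha^*$ by amplifying exponentially small forces. Second, the weights are the patterns themselves and the Lagrangians do not depend on them. The bias $-|\xi_\mu|^2/2$ of the Euclidean Hopfield network [21] falls outside this setting, except for normalized patterns, where it is constant.

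Two directions follow. One is to find the optimum when each hidden neuron may have an arbitrary bias depending on its pattern. The other concerns the deeper classes $\mathcal H_k$ of [7]. A third layer can give the hidden neurons a nonlinear memory of earlier queries, and our argument does not apply there.

## Appendix A: Details on the Cramér network

By monotone convergence we can fix $\Theta$ and $0<\eta\le1$ with $\mathbb EG(\hat X_1)>\alpha+4\eta$. The derivative $G'(x)$ is the maximizer in (3). It is nondecreasing and Lipschitz with constant $\ell=1/\min_\Theta\Lambda''$. The estimates below hold with high probability.

**Margin.** For $x$ between $\hat X_i$ and $X_i$,

$$X_iG'(x)-\Lambda(G'(x))=G(x)+(X_i-x)G'(x)\ge G(\hat X_i)+(X_i-\hat X_i)G'(\hat X_i).$$

The inequality is the sum of $G(x)\ge G(\hat X_i)+(x-\hat X_i)G'(\hat X_i)$ and $(X_i-x)[G'(x)-G'(\hat X_i)]\ge0$. Its right side has mean $\mathbb EG(\hat X_1)$. By the law of large numbers, $M(g(v))\ge(\alpha+3\eta)N$ on the whole segment from $\hat X$ to $X$.

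**Noise.** Define the reference path

$$v^0_t=X+e^{-t}(\hat X-X)+\sigma O_t,\qquad O_t=\int_0^te^{s-t}\,dB_s.$$

On $[n,n+1]$ we have $|O_t|\le|O_n+\int_n^te^{s-n}dB_s|$. The vector on the right is a Gaussian martingale whose coordinates have variance less than $4$. Doob's inequality for $\exp(|\cdot|^2/16)$ bounds the probability that its norm exceeds $6\sqrt N$ by $2^{N/2}e^{-9N/4}$. A union bound gives $|O_t|\le6\sqrt N$ for all $t\le e^N$.

On $\Theta^N$ the function $M$ is Lipschitz with constant $|X|+\sqrt N\max_\Theta|\Lambda'|=O(\sqrt N)$. For small enough $\sigma_0$ it follows that $M(g(v^0_t))\ge(\alpha+2\eta)N$. Since $M$ is concave, the query $u^0_t$ generated by $v^0$ obeys the same bound.

**Leak.** The reference path is independent of the other patterns. Hence

$$W_t=\sum_{\nu\ne J}e^{(\xi_\nu-X)\cdot u^0_t}$$

has conditional mean at most $Pe^{-M(u^0_t)}\le e^{-2\eta N}$. With $T=e^{\eta N/2}$, Markov's inequality gives $\int_0^TW_t\,dt\le e^{-\eta N}$. The exponential tails of $\pi$ give $\max_\nu|\xi_\nu|\le N^2$.

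Until $|v-v^0|$ first reaches $N^{-3}$, we have $|u-u^0|\le\ell N^{-3}$. Therefore $1-f_J\le2W_t$ and $|\xi^\top f-X|\le4N^2W_t$. Since

$$\frac{d}{dt}(v-v^0)=-(v-v^0)+\xi^\top f-X,$$

we obtain $|v_t-v^0_t|\le4N^2e^{-\eta N}$. The level $N^{-3}$ is thus never reached before time $T$, which proves the first claim of Theorem 1.

**Fixed point.** Take $Y=X$ and $\sigma=0$. The same estimates give $1-f_J(\xi u)\le2e^{-\eta N}$ whenever $|u-g(X)|\le\ell N^{-3}$. The Jacobian of $u\mapsto\xi^\top f(\xi u)$ is the covariance of the patterns under the weights $f$, so its norm is at most $4N^4(1-f_J)$. The update is therefore a contraction from the ball $|v-X|\le N^{-3}$ into the ball $|v-X|\le4N^2e^{-\eta N}$. This proves the second claim. ∎

For Gaussian patterns and $\Theta=\mathbb R$, we have $M(g(v))=\frac12(|X|^2-|X-v|^2)$. This is $O(\sqrt N)$-Lipschitz near the reference path, and the proof is unchanged.

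## Appendix B: Details on the upper bounds

We use Girsanov's theorem in the following form [22]. For $\sigma>0$ and a bounded nonanticipating drift $b$, the equation $dv=(b_t-v)dt+\sigma dB$ has a unique law $\mathbb P^b$ on $[0,T]$, and

$$\mathrm{KL}(\mathbb P^b\|\mathbb P^{b'})=\frac1{2\sigma^2}\,\mathbb E^b\int_0^T|b_t-b'_t|^2\,dt.\tag{B1}$$

Two such laws agree up to any stopping time before which their drifts agree.

### 1. Proof of Proposition 3

Fix the cue, an index $\mu$ and the patterns $\xi_\nu$ with $\nu\ne\mu$. Let $b_z$ be the drift (6) when $\xi_\mu=z$, and let $\mathbb P_z$ be the resulting path law.

**The cavity drift.** Fix a query $u$. Let $h(s)$ have entries $\chi(\xi_\nu\cdot u)$ for $\nu\ne\mu$, and entry $s\in[-K,K]$ at $\mu$. By convexity, $\phi(s)=f_\mu(h(s))$ is continuous and nondecreasing. Let $s^*$ be the smallest minimizer of $|\phi|$. Then $\phi(s^*)$ lies between $0$ and $\phi(s)$ for every $s$.

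Let $f^\circ$ be $f(h(s^*))$ with its $\mu$th entry set to zero, and put

$$n^\circ=\|f^\circ\|_1,\qquad b_\circ(u)=\sum_{\nu\ne\mu}\bar\xi_\nu\,[R(f^\circ)]_\nu.$$

None of these depends on $z$. Let $\mathbb P_\circ$ be the path law with drift $b_\circ$.

Now take $s=\chi(z\cdot u)$ and write $f=f(h(s))$, $a=|f_\mu|$ and $n=\|f\|_1$. Since $|\phi(s)-\phi(s^*)|\le a$ and $|s-s^*|\le2K$, Eq. (5) gives

$$\|f-f^\circ\|_1\le a+K\sqrt{2a}.\tag{B2}$$

Define the relative activity

$$w(z,u)=\min\Big\{1,\frac a{1+n^\circ}\Big\}.$$

We need two properties of $w$.

First, (B2) and $K\sqrt{2a}\le a+K^2/2$ give $n\le K^2(1+n^\circ+a)$. For $a>0$ this yields

$$w\le\frac{2a}{1+n^\circ+a}\le\frac{2K^2a}{n}.\tag{B3}$$

Second, the radial projection satisfies

$$\|R(f)-R(f^\circ)\|_1\le\frac{2K\|f-f^\circ\|_1}{\max\{K,n^\circ\}}\le\frac{4K\|f-f^\circ\|_1}{1+n^\circ}.$$

If $w<1$, then by (B2) this is at most $4K(w+K\sqrt{2w})\le8K^2\sqrt w$. If $w=1$, the trivial bound $2K$ gives the same estimate. Using $|\bar\xi_\nu|\le K$ and $\sigma\ge1/K$, we get

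$$\sigma^{-2}|b_z(u)-b_\circ(u)|^2\le64K^8\,w(z,u).\tag{B4}$$

**Two comparisons of path laws.** Define the path functional

$$A(z)=64K^8\int_0^Tw(z,u_t)\,dt,$$

and let $\omega(z)=\mathbb E_\circ[A(z)\wedge1]$. We claim that

$$\omega(z)\le3\,\mathbb E_zA(z),\qquad \mathrm{TV}(\mathbb P_z,\mathbb P_\circ)\le2\sqrt{\omega(z)}.\tag{B5}$$

By (B1) and (B4), $\mathrm{KL}(\mathbb P_z\|\mathbb P_\circ)\le\frac12\mathbb E_zA(z)$. The densities of the two laws satisfy $p_\circ\le2p_z+2(\sqrt{p_\circ}-\sqrt{p_z})^2$, and the integral of $(\sqrt{p_\circ}-\sqrt{p_z})^2$ is at most the relative entropy. Integrating against $A(z)\wedge1$ proves the first claim.

For the second, let $\mathbb P'$ use the drift $b_z$ until the running value of $A(z)$ reaches $1$, and $b_\circ$ afterwards. Then $\mathrm{KL}(\mathbb P_\circ\|\mathbb P')\le\omega/2$, so Pinsker's inequality gives $\mathrm{TV}(\mathbb P_\circ,\mathbb P')\le\sqrt\omega/2$. The laws $\mathbb P'$ and $\mathbb P_z$ agree on $\{A(z)<1\}$, so

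$$\mathrm{TV}(\mathbb P',\mathbb P_z)\le\mathbb P'(A(z)\ge1)\le\omega+\sqrt\omega/2.$$

Adding the two distances and using $\omega\le1$ proves the second claim.

**The activity budget.** Consider the unstored experiment, and restore the index $\mu$ on $w$ and $A$. When $z=\xi_\mu$, the vector $f$ and the law $\mathbb P_z$ are the same for every $\mu$. Summing (B3) gives $\sum_\mu w_\mu(\xi_\mu,u)\le2K^2$ for all $u$. Hence $\sum_\mu A_\mu(\xi_\mu)\le128K^{11}$ on every path.

Let $\langle\cdot\rangle$ denote the average over a uniform $\mu$ and the other patterns. For every cue we obtain

$$\Big\langle\int\mathbb E_zA(z)\,\Pi(dz)\Big\rangle\le\frac{128K^{11}}P.\tag{B6}$$

Define $S=\int(A(z)\wedge1)\,\Pi(dz)$. By (B5) and (B6),

$$\langle\mathbb E_\circ S\rangle\le\frac{384K^{11}}P.\tag{B7}$$

**From a random pattern to the target.** Fix a path and a point $x$. Let $e(x)$ be the total time during which $x$ is $q$-exposed along $u_t$ or along $-u_t$. We claim that

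$$A(x)\wedge1\le\frac{2S}q+64K^8e(x).\tag{B8}$$

This is trivial if $S>q/2$. Otherwise the set $D=\{z:A(z)\ge1\}$ has $\Pi(D)\le q/2$.

Because $\phi$ is monotone, $w(z,u_t)\ge w(x,u_t)$ holds on one of the two half-spaces $\{z:\pm u_t\cdot(z-x)\ge0\}$. At a time when $x$ is not exposed, that half-space has measure at least $q$, of which at least $q/2$ lies outside $D$. At such times,

$$w(x,u_t)\le\frac2q\int_{D^c}w(z,u_t)\,\Pi(dz).$$

At the other times we use $w\le1$. Integrating over $t$, and noting that $A(z)<1$ on $D^c$, proves (B8).

**Conclusion.** Under the cavity law, the path is independent of $X$ given $Y$. So (7) gives $\mathbb E[\mathbf 1_{\mathcal T}\,e(X)]\le2K\delta$. With (B7) and (B8), averaging over all variables,

$$\mathbb E[\mathbf 1_{\mathcal T}\,\omega(X)]\le\frac{768K^{11}}{Pq}+128K^9\delta.$$

By (B5) and Jensen's inequality, the stored and cavity experiments differ by at most

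$$\Pr(\mathcal T^c)+2\Big(\frac{768K^{11}}{Pq}+128K^9\delta\Big)^{1/2}.$$

By (B6) and Pinsker's inequality, the unstored and cavity experiments differ by at most $(32K^{11}/P)^{1/2}$. For $K\ge2$ the sum is at most the stated bound. ∎

### 2. Proof of Lemma 4

We build a product measure that is close to $\Pi$ in relative entropy and gives substantial mass to the half-space beyond $X$.

**Choice of constants.** Put

$$\kappa(x)=-\log\min\{\pi(-\infty,x],\ \pi[x,\infty)\}.$$

Then $\Pr(\kappa(X_1)>t)\le2e^{-t}$, so $\mathbb E\kappa(X_1)\le1+\log2$. On the event $\hat X_1\notin\mathcal I$, the component $X_1=\hat X_1$ is almost surely an atom at an endpoint of the support, and there $\kappa(X_1)=\Lambda^*(\hat X_1)$.

Fix $\theta_0>0$ with $\mathbb Ee^{\theta_0|X_1|}<\infty$. Given a compact interval $\mathcal I_0\subset\mathcal I$ and a constant $C_0$, call the index $i$ *regular* if $\hat X_i\in\mathcal I_0$ and $\mathbb E[e^{\theta_0|X_i|}\mid Y_i]\le C_0$. By dominated convergence we can choose $\mathcal I_0$ and $C_0$ so that

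$$\mathbb E[\Lambda^*(\hat X_1);\text{regular}]+\mathbb E[\kappa(X_1);\text{not regular}]\le\alpha^*+\epsilon.$$

Choose $\Delta>0$ so that $m\pm\Delta\in\mathcal I$ and $\Lambda^*(m\pm\Delta)\le\Lambda^*(m)+\epsilon$ for all $m\in\mathcal I_0$. Choose $r,\gamma>0$ with $\mathbb E(\kappa(X_1)-r)_++\gamma r\le\epsilon$. Let $\mathcal T$ be the event

$$\sum_{\text{regular}}[\Lambda^*(\hat X_i)+\epsilon]+\sum_{\text{not regular}}\kappa(X_i)+\sum_i(\kappa(X_i)-r)_++\gamma rN\le(\alpha^*+4\epsilon)N.$$

It has high probability by the law of large numbers.

**The comparison measure.** Fix $y$ and $u$, and let $s_i=\pm1$ be the sign of $u_i$, with $s_i=1$ if $u_i=0$. Let $U$ consist of the $\lfloor\gamma N\rfloor$ regular indices with the largest $|u_i|$, or of all regular indices if there are fewer. Let $F$ be the set of remaining regular indices.

Given $X$, draw the components of a vector $Z$ independently:

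- For $i\in F$, draw $Z_i$ from the tilt $Q_{\hat X_i+s_i\Delta}$.
- For $i\notin F$, draw $Z_i$ from $\pi$ conditioned on $s_i(Z_i-X_i)\ge0$.

Call this law $\mathbb Q_X$. Put $D_i=s_i(Z_i-X_i)$, so that $u\cdot(Z-X)=\sum_i|u_i|D_i$. Given $Y=y$, the $D_i$ are independent.

For $i\in F$, the variable $D_i$ has mean $\Delta$ and a uniformly bounded exponential moment. Hence there is a constant $t_0>0$ such that $\mathbb Ee^{-tD_i}\le1$ for $0\le t\le t_0$.

For $i\notin F$ we have $D_i\ge0$. For $i\in U$ we also have $D_i\ge\Delta/2$ with probability bounded below. Indeed, Cantelli's inequality bounds the probability of $s_i(X_i-\hat X_i)\le\Delta/2$ from below. On that event, $s_i(Z_i-\hat X_i)\ge\Delta$ has probability bounded below, because $\hat X_i+s_i\Delta$ ranges over a compact subset of $\mathcal I$. Thus $\mathbb Ee^{-t_0D_i}\le1-c_0$ for $i\in U$, with a constant $0<c_0<1$.

Let $u^*=\max_{i\in F}|u_i|$. If $F$ is empty or $u^*=0$, then $u\cdot(Z-X)\ge0$ surely. Otherwise $|U|=\lfloor\gamma N\rfloor$, and $|u_i|\ge u^*$ on $U$. Chernoff's bound with parameter $t_0/u^*$ gives

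$$\Pr(u\cdot Z<u\cdot X\mid Y=y)\le(1-c_0)^{\lfloor\gamma N\rfloor}.$$

Write $H=\{z:u\cdot z\ge u\cdot X\}$. By Markov's inequality, $\mathbb Q_X(H)\ge1/2$ except on a set of $X$ of conditional probability at most $2(1-c_0)^{\lfloor\gamma N\rfloor}$.

**Change of measure.** Under $\mathbb Q_X$, the log-likelihood ratio $\log(d\mathbb Q_X/d\Pi)$ is a sum of independent terms. A term with $i\in F$ has mean at most $\Lambda^*(\hat X_i)+\epsilon$ and bounded variance. Every other term is a constant, at most $\kappa(X_i)$. Moreover,

$$\sum_{i\in U}\kappa(X_i)\le\gamma rN+\sum_i(\kappa(X_i)-r)_+.$$

On $\mathcal T$ the sum therefore has mean at most $(\alpha^*+4\epsilon)N$ and variance $O(N)$. By Chebyshev's inequality, for large $N$ it is at most $(\alpha^*+5\epsilon)N$ with $\mathbb Q_X$-probability at least $3/4$. Whenever $\mathbb Q_X(H)\ge1/2$, this gives

$$\Pi(H)\ge\tfrac14e^{-(\alpha^*+5\epsilon)N}.$$

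All constants are independent of $u$ and $y$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. ∎

### 3. Proof of Theorem 2

Apply Lemma 4 with $\epsilon_0=(\alpha-\alpha^*)/2$, and take $c>0$ with $12c<\min\{\epsilon_0,c_1\}$. The bound in Proposition 3 then tends to zero, which proves (i).

With high probability all $|\xi_\nu|\le K$. On that event, a solution of (1) can be continued as a saturated run from the first time it violates the bounds. By (i), it therefore suffices to prove (ii) in the unstored saturated experiment, where $\Psi$ is independent of $X$ given $Y$.

Let $d$ be a unit vector along $\Psi-\hat X$, chosen deterministically if this difference is zero. Then

$$|\Psi-X|^2\ge|X-\hat X|^2-\big(d\cdot(X-\hat X)\big)^2.$$

The first term is $(\mathrm{mmse}+o(1))N$ in probability. The second has mean at most $\mathbb E\max_i\operatorname{Var}(X_i\mid Y_i)$, which is $o(N)$ because these variances are i.i.d. and integrable. ∎

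### 4. Proof of Theorem 5

Use Lemma 4 with $Y=X$ and $\epsilon=(\alpha-\alpha_0)/2$. The conditional probability in (7) is then $0$ or $1$, and it is smaller than $1$. So on $\mathcal T$, every closed half-space containing $X$ has measure at least $q=e^{-(\alpha_0+\epsilon)N}$.

Half-spaces have VC dimension $k=N+1$. By the $\varepsilon$-net theorem [23], $m\ge\max\{k,8/\varepsilon\}$ independent points meet every half-space of measure greater than $\varepsilon$, except with probability at most $2(2em/k)^k2^{-\varepsilon m/2}$. Take $\varepsilon=q/2$ and $m=\lceil N^3/q\rceil$. The failure probability is then $e^{-\Omega(N^3)}$.

Split the other patterns into groups of size $m$. There are at least $e^{cN}$ groups for some $c>0$. By a union bound, with high probability every closed half-space containing $X$ contains a pattern from each group.

For a symmetric, convex, differentiable $L_h$, the inequality $h_\nu\ge h_J$ implies $f_\nu\ge f_J$. This follows from monotonicity of the gradient, applied to $h$ and its image under the transposition of $\nu$ and $J$, with equality of the activations when $h_\nu=h_J$. Likewise $h_\nu\le h_J$ implies $f_\nu\le f_J$. Choosing the half-space according to the sign of $f_J$, we find at least $e^{cN}$ indices with $|f_\nu|\ge|f_J|$. ∎

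## Appendix C: Details on the particular ensembles

**Exponential components.** With high probability, the largest component of the target satisfies $X_i\ge\frac12\log N$, and some other pattern has $\xi_{\nu i}\ge\alpha N/2$. Suppose that $v=\xi^\top f$ is a fixed point of Model B with $f_J>1/2$ and $|v|\le C\sqrt N$. All entries of $\xi$ and $v$ are nonnegative, so $v_i\ge\frac14\log N$. Then

$$\xi_\nu\cdot v\ge\tfrac\alpha8N\log N,\qquad\text{while}\qquad X\cdot v=O(N).$$

Hence $f_\nu>f_J$, a contradiction.

**Proof of (8).** Chernoff's inequality gives $\Lambda^*\le\kappa$, so $\alpha_0\le\mathbb E\kappa(X_1)\le1+\log2$.

For sharpness, let $\pi$ be uniform on the $2n$ points $\pm(1-s^j)$, $j=1,\dots,n$. At $x=1-s^j$ choose $\theta=s^{1/2-j}$. As $s\to0$, the quantity $e^{\theta(x'-x)}$ tends to $1$ for support points $x'\ge x$ and to $0$ for the others. Therefore

$$\liminf_{s\to0}\Lambda^*(x)\ge\log\frac{2n}{n-j+1}.$$

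By symmetry, $\liminf_{s\to0}\alpha_0\ge\log(2n)-n^{-1}\log n!$, which tends to $1+\log2$ as $n\to\infty$.

**Normalized patterns.** Regard $Y$ as the target with its hidden components set to zero. For small $\gamma>0$, the event $\mathcal T=\{|Y|\le(\sqrt p+\gamma)\sqrt N\}$ has high probability. Given $Y$, the vector $X-Y$ is uniform on a sphere of radius at most $\sqrt N$ in at least $(1-p)N$ dimensions. For any unit vector $u$, the standard cap bound gives

$$\Pr\big(u\cdot(X-Y)>\gamma\sqrt N\mid Y\big)\le e^{-\gamma^2(1-p)N/2}.$$

On $\mathcal T$ and outside this event, $u\cdot X\le(\sqrt p+2\gamma)\sqrt N$. The cap at that height has measure $[1-(\sqrt p+2\gamma)^2]^{N/2}e^{o(N)}$. For $\alpha>-\frac12\log(1-p)$ and small $\gamma$, condition (7) thus holds with both $1/(Pq)$ and $\delta$ exponentially small, and Proposition 3 applies.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

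[2] D. Krotov and J. J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS (2016).

[3] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet, J. Stat. Phys. **168**, 288 (2017).

[4] H. Ramsauer et al., *Hopfield networks is all you need*, ICLR (2021).

[5] C. Lucibello and M. Mézard, *The exponential capacity of dense associative memories*, Phys. Rev. Lett. **132**, 077301 (2024).

[6] T. Petrova, E. Polyachenko and R. State, *Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory*, arXiv:2604.07401.

[7] T. Ota and M. Taki, *Phases in a class of associative memories via hidden neurons*, arXiv:2609.10976.

[8] D. Krotov and J. J. Hopfield, *Large associative memory problem in neurobiology and machine learning*, ICLR (2021).

[9] B. Millidge et al., *Universal Hopfield networks*, arXiv:2202.04557.

[10] S. Santos, V. Niculae, D. McNamee and A. F. T. Martins, *Hopfield–Fenchel–Young networks*, arXiv:2411.08590.

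[11] D. Demeter, G. Kimmel and D. Downey, *Stolen probability: a structural weakness of neural language models*, ACL (2020).

[12] M. E. Dyer, Z. Füredi and C. McDiarmid, Random Struct. Algorithms **3**, 91 (1992).

[13] D. Gatzouras and A. Giannopoulos, Israel J. Math. **169**, 125 (2009).

[14] M. Pafis, *Threshold for the expected measure of the convex hull of random points with independent coordinates*, arXiv:2303.02465.

[15] G. Bonnet, G. Chasapis, J. Grote, D. Temesvari and N. Turchi, *Threshold phenomena for high-dimensional random polytopes*, arXiv:1802.04089.

[16] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, J. Mach. Learn. Res. **6**, 1705 (2005).

[17] N. Merhav, G. Kaplan, A. Lapidoth and S. Shamai, IEEE Trans. Inf. Theory **40**, 1953 (1994).

[18] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[19] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory* (Wiley, 1978), Ch. 9.

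[20] Yu. Nesterov, *Lectures on Convex Optimization* (Springer, 2018), Theorem 2.1.5.

[21] V. M. Schimmenti and M. Ciarchi, *A bifurcation theory for the equilibria of modern Hopfield networks*, arXiv:2609.07757.

[22] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I* (Springer, 2001), Chs. 4, 6 and 7.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM **36**, 929 (1989), Appendix A2.
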